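# Algorithms and Unconditional Hardness for Exact Dynamic Attention at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Van den Brand, Song and Zhou asked how quickly attention can be maintained when single entries of $Q,K,V\in\mathbb R^{n\times d}$ change. Their results concern one layer, and their lower bound rests on a conjecture that has since been refuted in part. We determine the time needed for one update plus one query in a stack of $L$ attention layers, for every $L$. We assume $8\le d\le n$ and require exact answers on a real RAM with unit-cost arithmetic, $\exp$ and $\log$.

- For $L=1,2,3$, the time is $\Theta(n)$, $\Theta(nd)$ and $\Theta(n^2)$, respectively.
- For $L\ge4$, it is $L\cdot n^{\omega(1,\log_n d,1)}$ up to a factor $n^{o(1)}$, where $\omega(\cdot,\cdot,\cdot)$ is the rectangular matrix multiplication exponent. Recomputing the whole network is therefore optimal up to that factor.

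The lower bounds need no conjecture. They hold for Lebesgue-almost every instance, with unlimited preprocessing and memory, when every update adds a real number to one fixed entry. Recomputation is optimal in the same sense for multi-head causal transformers with at least four layers, and for the squared training loss of one layer when one weight changes. The bounds do not cover approximate answers.

The main tool is a lifting theorem based on the Ax–Schanuel theorem. It shows that a program evaluating the network along a single line can be converted into one that evaluates it with independent perturbations of its attention logits.

## 1 Introduction

A large language model is rarely evaluated only once. A user edits a document, or an optimizer moves the weights, and the model is run again on almost the same data. Much of each run is spent on attention [VSP+17], and one would like to reuse that work.

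**Definition 1.1 (Static attention).** For $Q,K,V\in\mathbb R^{n\times d}$, put $A=\exp(QK^\top)$, taken entrywise, and $D=\mathrm{diag}(A\mathbf 1_n)$. Then $\mathsf{Att}(Q,K,V)=D^{-1}AV$. The entries of $QK^\top$ are the *logits*.

Van den Brand, Song and Zhou [BSZ24] turned the reuse question into a data structure problem. For $d=O(n)$, they process a change to an entry of $K$ or $V$ in amortized time $O(n^{\omega(1,1,\tau)-\tau})$, and return an exact output entry in time $O(n^\tau)$. They prove this trade-off optimal under the hinted matrix-vector conjecture [BNS19].

Two issues remain. First, Alman and Vassilevska Williams [AV26] have refuted that conjecture for small $\tau$. Second, a model does not change one entry of each layer at a time. One weight affects all logits of its layer, and one key affects every token in the next layer. Whether any work can be reused in these situations is the question behind [BSZ24]. We study it through the following problem.

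**Definition 1.2 ($\mathsf{ODAMV}_L(n,d)$).** An instance consists of $Q,K,V\in\mathbb R^{n\times d}$ and weights $W_Q^\ell,W_K^\ell,W_V^\ell\in\mathbb R^{d\times d}$ for $2\le\ell\le L$. Define
$$X_1=\mathsf{Att}(Q,K,V),\qquad X_\ell=X_{\ell-1}+\mathsf{Att}(X_{\ell-1}W_Q^\ell,\ X_{\ell-1}W_K^\ell,\ X_{\ell-1}W_V^\ell).$$
The operations are:

1. **Init** preprocesses the instance.
2. **Update** adds a given real number $\delta$ to a given entry of $Q$, $K$ or $V$.
3. **Query**$(i,j)$ returns $(X_L)_{i,j}$ exactly.

For $L=1$, this is the problem $\mathsf{ODAMV}$ of [BSZ24, Section 5].

### 1.1 Our Results

Throughout, $8\le d\le n$, and the machine is the real RAM with $\exp$ and $\log$ described in Section 2. Write $\mathsf{MM}(n,d)=n^{\omega(1,\log_n d,1)}$. Up to a factor $n^{o(1)}$, this is the cost of multiplying an $n\times d$ matrix by a $d\times n$ matrix. Define $T_L$ as follows.

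| $L$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $T_L$ | $n$ | $nd$ | $n^2$ | $L\cdot\mathsf{MM}(n,d)$ |

**Theorem 1.3 (Upper bound, informal version of Theorem 4.1).** $\mathsf{ODAMV}_L$ has a deterministic data structure with worst-case update and query time $O(T_L)$ for $L\le3$, and $T_L\,n^{o(1)}$ for $L\ge4$.

Our main result is the matching lower bound.

**Theorem 1.4 (Lower bound, informal version of Theorem 5.1).** On almost every instance, every exact data structure for $\mathsf{ODAMV}_L$ needs time $\Omega(T_L)$ for a real-valued update plus a query. This holds with unlimited preprocessing and memory, amortization and randomization. The updates change only $K_{1,1}$ if $L\ge3$, and only $Q_{n,1}$ if $L\le2$.

So from four layers on, changing one key entry and reading one output entry costs a forward pass. The hard instances are typical, since one with independent Gaussian entries is hard with probability one.

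For training, one layer is already enough.

**Theorem 1.5 (Training, informal version of Theorem 5.10).** For almost every choice of data and weights, maintaining the exact squared loss of one attention layer under real-valued changes to one fixed weight takes time $\Omega(\mathsf{MM}(n,d))$ per change. The changes may be arbitrarily small.

We also prove two extensions of Theorem 1.4.

- For transformers with $L\ge4$ layers and $H$ heads of dimension $d/H\ge8$, the bound is $\Omega(LH\cdot\mathsf{MM}(n,d/H))$. Feed-forward blocks and a causal mask are allowed (Theorem 5.11).
- For $L\ge3$ and polynomial total running time, including preprocessing, updates of $O(\log n)$ bits suffice. The instance is still real-valued (Theorem 5.12).

**Scope.** Like [BSZ24], we study exact maintenance, and exactness is essential here. The output along one bounded coordinate can be approximated from a precomputed table. We make no claim about approximation or the word RAM. We determine the sum of the update and query times, and leave their full trade-off open.

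### 1.2 Related Work

**Static attention computation.** Approximate attention was studied in [ZHDK23, AS23]. The closest work to ours is by Saha, Xu, Ye and Yu [SXYY26]. For $\omega>2$, they prove that circuits with $\exp$ and $\log$ gates need size $LHn^{\omega-o(1)}$ to evaluate a transformer whose heads have dimension $\Theta(n)$. Lin and Myrisiotis [LM26] extend this to machines that branch.

We take from [SXYY26] the idea of adding variables to the logits and differentiating to expose a direct sum of matrix products. In both papers, these variables are part of an input that the algorithm has not seen before. In our setting, everything except one number is known in advance and may be preprocessed.

**Incremental inference.** Hedegaard, Bakhtiarnia and Iosifidis [HBI23] reuse attention computations in shallow transformers on streams. Sharir and Anandkumar [SA23] modify the architecture to support incremental edits.

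**Dynamic maintenance.** A fixed formula of matrix sums, products and inverses can be maintained in $O(n^2)$ time per entry update [Bra21]. This covers constant-depth attention with the softmax removed. With the softmax and $d=n$, our bound is $\Omega(n^\omega)$. Recent preprints claim $\omega=9/4$ (see the account in [BG26]), which would make this bound polynomially larger than the instance. Our proofs do not use the value of $\omega$.

Frandsen, Hansen and Miltersen [FHM01] prove unconditional bounds for dynamic algebraic problems, including $\Omega(n)$ for matrix products. Classical bounds with free preprocessing count parameters [BCS97, Chapter 5]. Neither method gives a bound superlinear in the instance size.

**Elementary functions.** We use Ax's theorem [Ax71] in a form close to Risch's structure theorem [Ris79]. Differential algebra was applied to programs with $\exp$ and $\log$ in [GSY95]. The passage from Taylor coefficients of a circuit to tensor rank goes back to Strassen [Str73].

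**Roadmap.** Section 2 fixes the model, and Section 3 outlines the proofs. Section 4 gives the data structures. Section 5 proves the lower bounds.

## 2 Preliminary

We write $\mathrm{sm}$ for the row-wise softmax and $e_i$ for a standard basis vector. "Almost every" refers to Lebesgue measure. A nonzero analytic function on a connected open set has a null and nowhere dense zero set. In one variable, the zero set is countable.

**The machine.** Memory cells hold real numbers. A step is one of $+,-,\times,\div,\exp,\log$, a copy, a comparison, a floor, or the generation of a random bit. Branching and indirect addressing by integers are allowed. Except in Section 5.8, preprocessing may fill the memory with arbitrary functions of the instance.

A *round* adds $\delta$ to a specified entry and then makes a specified query. It takes at least one step.

**Definition 2.1.** Rounds are *$s$-hard* on an instance if the following holds after any earlier rounds and for any contents of the memory. Only countably many $\delta\in\mathbb R$ admit an execution of the next round that is correct and takes fewer than $s$ steps.

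Suppose rounds are $s$-hard, and draw each $\delta$ independently and uniformly from an arbitrarily short interval. An algorithm that is correct with probability at least $2/3$ then takes at least $2s/3$ expected steps in every round. Thus the definition covers amortization and randomization.

**Circuits.** A *circuit* is a straight-line program with gates $+,-,\times,\div,\exp,\log$ and arbitrary real constants. Its size is its number of gates. It is defined on the open set where all divisors are nonzero and all arguments of logarithms are positive.

The *exponent* of an $\exp$ gate is its argument, and the exponent of a $\log$ gate is its value. Either kind of gate gives a pair of functions $(z,y)$ with $y=e^z$, where $z$ is the exponent.

**Tensors.** We view tensors as trilinear forms over $\mathbb C$. The border rank $\underline R(T)$ is the least $k$ such that $T$ is a limit of tensors of rank at most $k$. A *restriction* of $T$ is obtained by a linear substitution in each slot. A *slice* is the matrix obtained by fixing a vector in the third slot.

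**Fact 2.2 (see [BCS97]).** Border rank does not increase under restriction. It is at least the rank of every slice, and at least the dimension of the space of slices. If all slices lie in the span of $k$ rank-one matrices, then the tensor has rank at most $k$.

Let $\langle p,q,r\rangle$ be the matrix multiplication tensor, and let $m\odot T$ be the direct sum of $m$ copies of $T$.

**Fact 2.3 (Asymptotic sum inequality [Sch81, LR83]).** For positive integers $m,p,q,r$,
$$\underline R(m\odot\langle p,q,r\rangle)\ge m\cdot n^{\omega(\log_np,\ \log_nq,\ \log_nr)}.$$

The right side is symmetric in $p,q,r$. Changing these dimensions by constant factors changes it by at most a constant factor.

## 3 Technique Overview

### 3.1 Algorithm

An update changes $AV$ by a matrix of rank one. Up to diagonal scaling, the second-layer logits therefore also change by low rank. A query never needs the input of the last layer explicitly, since three matrix-vector products with that input suffice. These two observations handle three layers without a matrix-matrix product.

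### 3.2 Hardness

**One variable.** After fixing the memory and the branches taken, a fast round is a small circuit in the single variable $\delta$. Its constants are arbitrary, so they may include any matrix products computed from the instance.

**Twisting.** We show that the logits, as functions of $\delta$, are linearly independent over $\mathbb Q$. By Ax's theorem, every identity between circuits follows from field arithmetic and the rule $e^{a+b}=e^ae^b$. That rule survives if $e^z$ is replaced by $e^{z+\lambda(z)}$ for a $\mathbb Q$-linear map $\lambda$. We may therefore add an independent variable $\xi_k$ to each of these logits. The same small circuit, with a rational linear form in $\xi$ inserted at each $\exp$ and $\log$ gate, computes the perturbed network.

**Tensor rank.** The Hessian in $\xi$ of such a circuit of size $s$ is described by $O(s)$ numbers. Moving one of them changes the Hessian, to first order, by rank at most two. This bounds the border rank of the network's third derivative by $O(s)$.

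**One witness suffices.** By analyticity, we only need one choice of weights at which the third derivative has large border rank. In our choice, one layer writes two matrices into the residual stream, and the next multiplies them inside its logits. Repeating this pair gives a direct sum of $\Omega(L)$ matrix products.

## 4 Main Upper Bound

**Theorem 4.1 (Formal version of Theorem 1.3).** $\mathsf{ODAMV}_L(n,d)$ has a deterministic exact data structure with initialization time $L\cdot\mathsf{MM}(n,d)\,n^{o(1)}$. Each update and query takes worst-case time $O(T_L)$ if $L\le3$, and $T_L\,n^{o(1)}$ if $L\ge4$.

Sections 4.1–4.3 prove the theorem for $L\le3$, and Section 4.4 treats $L\ge4$.

### 4.1 Initialization

Store the instance and $M=QK^\top$. If $L\ge2$, also store $A$, $D$ and $C=AV$, as in [BSZ24]. If $L=3$, also store $W=W_Q^2(W_K^2)^\top$ and $G=CWC^\top$. This takes a constant number of matrix products of the allowed cost.

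### 4.2 Update

**Lemma 4.2.** For $L\le3$, the stored matrices can be updated in time $O(T_L)$.

*Proof.* An update changes at most one row or column of $M$, which takes $O(n)$ time. For $L\ge2$, recompute that row or column of $A$ and adjust $D$, again in $O(n)$ time. The product $AV$ changes by $xy^\top$, where:

- for an update to $K_{i,j}$, $x$ is the change in $A_{*,i}$ and $y^\top=V_{i,*}$;
- for an update to $V_{i,j}$, $x=\delta A_{*,i}$ and $y=e_j$;
- for an update to $Q_{i,j}$, $x=e_i$ and $y^\top=A^{\rm new}_{i,*}V-C_{i,*}$.

Finding $x,y$ and updating $C$ takes $O(nd)$ time. For $L=3$, before changing $C$, perform
$$G\gets G+x(CW^\top y)^\top+(CWy)x^\top+(y^\top Wy)\,xx^\top$$
in $O(n^2)$ time. ∎

### 4.3 Query

**Lemma 4.3.** For $L\le3$, a query can be answered in time $O(T_L)$.

*Proof.* For $L=1$, return $\mathrm{sm}(M_{i,*})V_{*,j}$. Otherwise let $X=X_{L-1}$ and $x=X^\top e_i$. The answer is
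$$x_j+\big\langle\mathrm{sm}\big(XW_K^L(W_Q^L)^\top x\big),\ XW_V^Le_j\big\rangle .$$
It needs three products of $X$ or $X^\top$ with a vector, and $O(n+d^2)$ further steps.

For $L=2$, we have $X=D^{-1}C$, so each product costs $O(nd)$. For $L=3$, first compute $P=\mathrm{sm}(D^{-1}GD^{-1})$ in $O(n^2)$ time. Then $X=D^{-1}C+PD^{-1}CW_V^2$. Applying the factors one at a time costs $O(n^2)$ per product. ∎

### 4.4 Re-compute

For $L\ge4$, store only the instance and evaluate the network at each query. A layer uses $O(n^2)$ entrywise operations and a constant number of products with dimensions at most $n,n,d$. This completes the proof of Theorem 4.1.

## 5 Main Lower Bound

**Theorem 5.1 (Formal version of Theorem 1.4).** There is an absolute constant $c>0$ such that the following holds for all $L\ge1$ and $8\le d\le n$. Let a round update $Q_{n,1}$ if $L\le2$, or $K_{1,1}$ if $L\ge3$, and then query $(X_L)_{n,1}$. On almost every instance, rounds are $cT_L$-hard.

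Sections 5.1–5.4 develop a general lifting theorem. Section 5.5 deduces Theorem 5.1, and Sections 5.6–5.8 give the other applications.

### 5.1 Tools from Previous Work

The first tool is the standard passage from executions to circuits; compare [FHM01, LM26].

**Lemma 5.2.** Let $f$ be analytic on $\mathbb R$, and fix the memory. Suppose uncountably many $\delta$ admit an execution of at most $s$ steps that returns $f(\delta)$. Then a circuit of size at most $s+1$ computes $f$ on an open interval.

*Proof.* The *transcript* of an execution lists its instructions, addresses, comparison outcomes, floor values and random bits. There are countably many transcripts, so uncountably many of the given $\delta$ share one. That transcript determines a circuit, with the old memory contents and the floor values as constants. One extra gate produces the output.

The domain of this circuit is a countable union of open intervals. On one of them the circuit agrees with $f$ at uncountably many points, and hence everywhere. ∎

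Let $\Omega\subseteq\mathbb R^m$ be connected and open, with coordinates $x=(x_1,\dots,x_m)$. Let $\mathcal O$ be its ring of real-analytic functions, and let $\mathbb M$ be the fraction field of $\mathcal O$.

**Theorem 5.3 ([Ax71, Theorem 3]).** Let $z_1,\dots,z_k\in\mathcal O$ be linearly independent over $\mathbb Q$ modulo $\mathbb R$. Let $\rho$ be the rank of their Jacobian over $\mathbb M$. Then $\mathbb R(z_1,e^{z_1},\dots,z_k,e^{z_k})$ has transcendence degree at least $k+\rho$ over $\mathbb R$.

We use the following consequence:
$$\operatorname{trdeg}_{\mathbb R(x)}\mathbb R(x,z_1,e^{z_1},\dots,z_k,e^{z_k})\ge k.\tag{1}$$
To see it, choose $m-\rho$ coordinates whose gradients are independent modulo the gradients of the $z_i$. If an element is algebraic over a subfield, its gradient lies in the $\mathbb M$-span of the gradients of that subfield. The chosen coordinates are therefore algebraically independent over the field in Theorem 5.3. The total transcendence degree over $\mathbb R$ is then at least $k+m$, which gives (1).

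### 5.2 Twisting a Circuit

Let $\Gamma$ be a circuit defined on $\Omega$. Let $\lambda:\mathcal O\to\mathbb Q^N$ be a $\mathbb Q$-linear map that vanishes on $\mathbb R$. The *twisted circuit* $\Gamma^\lambda$ has additional inputs $\xi\in\mathbb R^N$. A gate whose exponent in $\Gamma$ is $z$ is changed by the rule
$$\exp(a)\ \rightsquigarrow\ \exp\big(a+\langle\lambda(z),\xi\rangle\big),\qquad \log a\ \rightsquigarrow\ \log a-\langle\lambda(z),\xi\rangle .$$
Arithmetic gates are unchanged. The twisted circuit is defined near $\Omega\times\{0\}$.

**Lemma 5.4 (Twisting).** If two gates of $\Gamma$ compute the same function on $\Omega$, then they compute the same function in $\Gamma^\lambda$ near $\Omega\times\{0\}$.

*Proof.* Fix $\xi$, and put $\mu(z)=\langle\lambda(z),\xi\rangle\in\mathbb R$. Starting from $\mathbb R(x)$, adjoin the gate values in order, and call the resulting field $\mathbb F\subseteq\mathbb M$.

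*Part 1: a derivation.* We construct a derivation $\mathcal D$ of $\mathbb F$ that vanishes on $\mathbb R(x)$ and satisfies
$$\mathcal Dy/y-\mathcal Dz=\mu(z)\tag{2}$$
for the pair $(z,y)$ of every $\exp$ or $\log$ gate. Arithmetic gates do not enlarge the field. Call an $\exp$ or $\log$ gate *new* if its exponent is outside the $\mathbb Q$-span of $\mathbb R$ and the earlier exponents.

Suppose the gate is not new. Then $z=b+\sum_iq_iz_i$, where $b\in\mathbb R$, $q_i\in\mathbb Q$, and the $(z_i,y_i)$ are earlier pairs. Hence $y=e^b\prod_iy_i^{q_i}$. The extension is algebraic, so $\mathcal D$ extends uniquely, and
$$\mathcal Dy/y-\mathcal Dz=\sum_iq_i\mu(z_i)=\mu(z).$$

Now suppose it is the $k$-th new gate. The previous field has transcendence degree at most $k-1$ over $\mathbb R(x)$. By (1), the enlarged field has transcendence degree at least $k$. So the gate value is transcendental over the previous field, and we may prescribe $\mathcal D$ on it freely. Choose the value that satisfies (2).

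*Part 2: Taylor series.* Define $\pi:\mathbb F\to\mathbb F[[\varepsilon]]$ by
$$\pi(a)=\sum_{j\ge0}(\mathcal D^ja)\,\varepsilon^j/j!.$$
By the Leibniz rule, $\pi$ is a ring homomorphism fixing $\mathbb R(x)$. It satisfies $\pi(a)'=\pi(\mathcal Da)$, where the prime denotes $d/d\varepsilon$.

We claim that for every gate $a$, the series $\pi(a)$ is the Taylor series in $\varepsilon$ of the twisted gate at $(x,\varepsilon\xi)$. Proceed by induction on the gates. For arithmetic gates, the claim follows because $\pi$ is a homomorphism. At an $\exp$ or $\log$ gate, (2) gives
$$\pi(y)'=\pi(y)\big(\pi(z)'+\mu(z)\big).$$
The input and output of the twisted gate satisfy the same equation. Given the constant terms, this equation determines either series from the other. This proves the claim.

Equal gates therefore have equal twisted Taylor series in every direction $\xi$. Analyticity finishes the proof. ∎

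### 5.3 Hessians of Small Circuits

**Lemma 5.5.** For every $s$ and $N$ there is a countable family $\mathcal F_s$ of complex polynomial maps into $\mathbb C^{N\times N}$ with the following properties.

1. For $\Phi\in\mathcal F_s$, the image of $d\Phi$ at any point lies in the span of $8s$ rank-one matrices.
2. Suppose a twisted circuit has at most $s$ gates that depend on $\xi$. Then there is one $\Phi\in\mathcal F_s$ whose image contains the Hessian in $\xi$ of the output at every point of the domain.

*Proof.* Treat the other inputs, and the gates that do not depend on $\xi$, as constants. Introduce a source node for each inserted linear form. Each remaining gate $g$ is a smooth function $\phi_g$ of at most two earlier nodes.

Let $\Lambda$ be the rational matrix whose source rows are the inserted forms and whose other rows are zero. Let $J_{g,g'}$ be the partial derivative of $\phi_g$ in node $g'$. The matrix $J$ is strictly lower triangular and is supported on at most $2s$ fixed positions.

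By the chain rule, the Jacobian of the nodes in $\xi$ is $\Theta=(\mathrm{Id}-J)^{-1}\Lambda$. Source nodes have zero Hessian, and the Hessians of the gates satisfy
$$\mathcal H_g=\sum_{g'}J_{g,g'}\mathcal H_{g'}+\Theta^\top(\nabla^2\phi_g)\Theta .$$
The Hessian of the output is therefore
$$\Phi(J,B)=\Lambda^\top(\mathrm{Id}-J)^{-\top}B\,(\mathrm{Id}-J)^{-1}\Lambda,$$
where $B=\sum_g((\mathrm{Id}-J)^{-1})_{\mathrm{out},g}\nabla^2\phi_g$ is supported on at most $4s$ fixed positions.

Now let the permitted entries of $J$ and $B$ be free complex variables. The map $\Phi$ is polynomial because $J$ is nilpotent. Its derivative in an entry of $B$ has rank at most one, and its derivative in an entry of $J$ has rank at most two. This gives the bound $8s$. There are countably many choices of $\Lambda$ and of the supports. ∎

The entries of $J$ and $B$ may depend on the instance in an arbitrary way. The next lemma lets us differentiate in the instance nonetheless.

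**Lemma 5.6.** Let $\mathcal H:\mathbb R^q\to\mathbb R^{N\times N}$ be analytic. Suppose the tensor $(\partial_k\mathcal H_{i,j})_{i,j,k}$ has border rank greater than $8s$ at some point. Then, for each $\Phi\in\mathcal F_s$, the set $\{p:\mathcal H(p)\in\operatorname{Im}\Phi\}$ lies in the zero set of a nonzero analytic function $\chi_\Phi$ on $\mathbb R^q$.

*Proof.* Let $\mathcal Z\subseteq\mathbb C^{N\times N}$ be the Zariski closure of the image of $\mathcal H$. It is irreducible, because the analytic functions on $\mathbb R^q$ form an integral domain.

Suppose first that $\mathcal Z\cap\operatorname{Im}\Phi$ is not Zariski dense in $\mathcal Z$. Take a polynomial $f$ that vanishes on this intersection but not on $\mathcal Z$, and set $\chi_\Phi=|f\circ\mathcal H|^2$.

Otherwise, some irreducible component of $\Phi^{-1}(\mathcal Z)$ dominates $\mathcal Z$. A dominant map of complex varieties has surjective differential on a nonempty open set [Har77, Lemma III.10.5]. Hence there is a nonempty Zariski open $\mathcal Z^\circ\subseteq\mathcal Z$ at whose points the tangent space of $\mathcal Z$ lies in the image of some differential of $\Phi$.

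The points $p$ with $\mathcal H(p)\in\mathcal Z^\circ$ are dense in $\mathbb R^q$. At such a point, every $\partial_k\mathcal H(p)$ is tangent to $\mathcal Z$. By Lemma 5.5 and Fact 2.2, the tensor has rank at most $8s$ there. By continuity, its border rank is at most $8s$ everywhere, a contradiction. ∎

### 5.4 The Lifting Theorem

A *network* is a circuit with inputs $t\in\mathbb R$ and $w\in\mathbb R^p$, and with $N$ *marked* $\exp$ gates. Here $w$ is the instance and $t$ is the sum of the updates so far.

Let $F(t,w,\xi)$ be the output when a *bias* $\xi_k$ is added to the argument of the $k$-th marked gate. We require this biased circuit to be defined everywhere. A round adds $\delta$ to $t$ and asks for $F(t,w,0)$.

The network is *independent* if the following holds. Whenever a rational combination of its exponents has zero $t$-derivative for all $(t,w)$, every marked exponent has coefficient zero.

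Put $\mathcal H=\nabla_\xi^2F$. The *derivative tensor* is $(\partial_k\mathcal H_{i,j})$, where $k$ ranges over all coordinates of $(t,w,\xi)$.

**Theorem 5.7 (Lifting).** Suppose a network is independent and its derivative tensor has border rank $R$ at some point. Then, for almost every $w$, every circuit computing $t\mapsto F(t,w,0)$ on an open interval has size at least $R/8$. For these $w$, rounds are $(R/24)$-hard.

*Proof.* Discard every $w$ for which one of the following holds.

- Some rational combination of exponents with a nonzero marked coefficient is constant in $t$.
- For some $s<R/8$ and $\Phi\in\mathcal F_s$, the function $\chi_\Phi(\cdot,w,\cdot)$ from Lemma 5.6 is identically zero.

These are countably many conditions. Each confines $w$ to the zero set of a nonzero analytic function, so the discarded set is null.

Fix any other $w$. Suppose a circuit $\Gamma$ of size $s<R/8$ computes $F(\cdot,w,0)$ on an interval. The marked exponents $z_1,\dots,z_N$ of the network are linearly independent over $\mathbb Q$ modulo the constants and its unmarked exponents. Choose $\lambda$ to vanish on the latter two and to satisfy $\lambda(z_k)=e_k$.

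Apply Lemma 5.4 to the union of $\Gamma$ and the network. The twisted network computes $F(t,w,\xi)$, so $\Gamma^\lambda$ computes it too on an open set of $(t,\xi)$. By Lemma 5.5, $\mathcal H$ lies in the image of one $\Phi\in\mathcal F_s$ on that set. Then $\chi_\Phi(\cdot,w,\cdot)$ vanishes identically, a contradiction.

Finally, suppose uncountably many $\delta$ admit a correct round of at most $s$ steps. Lemma 5.2, with one more gate to subtract the current value of $t$, gives a circuit of size at most $s+2\le3s$. Hence $s\ge R/24$. ∎

### 5.5 Multi-layer Attention

View Definition 1.2 as a network with output $(X_L)_{n,1}$, with $t$ added to the updated entry. Its exponents are exactly the logits $z^\ell_{ij}(t,w)$ of the $L$ layers. For $L\le2$, mark row $n$ of the first layer. For $L\ge3$, mark all logits of layers $2,\dots,L$.

For $L\le2$, independence is immediate. Set $W_Q^2=0$ if it is present. The $t$-derivative of a combination is then $\sum_jc_jK_{j,1}$, where the $c_j$ are its marked coefficients.

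For $L\ge3$, we prove a stronger statement, which Section 5.8 also uses.

**Lemma 5.8 (Independence).** Let $L\ge3$, and let $\mathcal U\subset\mathbb R$ be finite. Suppose that
$$\sum_{u\in\mathcal U}\sum_{\ell,i,j}c^{\ell,u}_{ij}\,z^\ell_{ij}(u,w)$$
is constant in $w$. Then $c^{\ell,u}_{ij}=0$ for all $\ell\ge2$. In particular, the network is independent.

*Proof.* Set every $W_V^\ell=0$, so that all later layers receive $X_1$. Let the first two columns of $V$ be $e_1$ and $e_2$. Let $K$ be zero except for $K_{2,2}=1$ and $K_{1,1}=\kappa$, where $\kappa+u>0$ for all $u\in\mathcal U$. Put
$$\alpha_{iu}=e^{(\kappa+u)Q_{i,1}},\qquad b_i=e^{Q_{i,2}}+n-2.$$

Fix $\ell\ge2$ and drop it from the coefficients. Choose the weights of layer $\ell$ so that its logits are $(X_1)_{i,1}(X_1)_{j,2}$. Subtracting the value of the sum at $W_Q^\ell=0$ gives
$$\sum_{u,i,j}c^u_{ij}\cdot\frac{\alpha_{iu}}{\alpha_{iu}+b_i}\cdot\frac{b_j-(n-2)}{\alpha_{ju}+b_j}=0.\tag{3}$$
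Fix nonzero values of the $Q_{i,1}$. Then (3) is an identity of rational functions in $b_1,\dots,b_n$. For each $i$, the numbers $\alpha_{iu}$ are distinct.

Only the term $(u,i,i)$ can have a double pole at $b_i=-\alpha_{iu}$, and its numerator does not vanish there. Hence $c^u_{ii}=0$. For $i\ne j$, multiply (3) by $(b_i+\alpha_{iu})(b_j+\alpha_{ju})$ and set both factors to zero. This yields
$$c^u_{ij}\,\alpha_{iu}(\alpha_{ju}+n-2)+c^u_{ji}\,\alpha_{ju}(\alpha_{iu}+n-2)=0 .$$
As $Q$ varies, $(\alpha_{iu},\alpha_{ju})$ ranges over an open set. The coefficient of the monomial $\alpha_{iu}$ now gives $c^u_{ij}=0$.

For the last assertion, take a combination that is constant in $t$ and subtract its values at $t=1$ and $t=2$. ∎

We now fix some objects for the rank computations. Let $h=\lfloor n/4\rfloor$ and $r=\lfloor d/8\rfloor$, so that $r\le h-1$ and $3+2r\le d$.

- Let $I_1,I_2,I_3$ be consecutive blocks of $h$ tokens in $\{2,\dots,n\}$, in this order.
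- Let $E\in\mathbb R^{n\times r}$ have rank $r$, zero column sums, and support in the rows $I_1$.
- Let $v=\mathbf 1_{I_2}-\mathbf 1_{I_1}$, and let $g(\zeta)=\mathrm{sm}(\zeta)\,v$ for a row vector $\zeta$.

Since $\mathbf 1^\top E=0$ and $\mathbf 1^\top v=0$, direct differentiation gives
$$\mathrm{sm}(\Xi)E=\tfrac1n\Xi E+O(\|\Xi\|^2),\qquad \nabla^2g(0)=\tfrac1n\mathrm{diag}(v)-\tfrac1{n^2}(v\mathbf 1^\top+\mathbf 1v^\top).\tag{4}$$
The $I_2\times I_2$ block of $\nabla^2g(0)$ is $\Sigma=\frac1n(\mathrm{Id}-\frac2n\mathbf 1\mathbf 1^\top)$. It is invertible because $2h<n$.

**Lemma 5.9 (Rank).** For every $L$, the derivative tensor has border rank $\Omega(T_L)$ at some point.

*Proof.* We always take $t=0$. Biases not mentioned are zero.

*Part 1: $L\ge4$.* We may prescribe $X_1$ freely. Indeed, if $Q=K$ has distinct rows of the same large norm, then $\mathrm{sm}(QK^\top)$ is close to the identity. It is thus invertible, and we can solve for $V$. Take
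$$X_1=[\,0\mid0\mid v\mid E\mid0\,].$$
Call column 1 the *output*, column 2 the *accumulator*, and the $r$ columns after $E$ the *work block*. Let $m=\lfloor(L-2)/2\rfloor$. Choose the weights as follows, for $1\le k\le m$.

- Layer $2k$ has $W_Q=0$ and bias $\Xi^k$. It adds $\mathrm{sm}(\Xi^k)E$ to the work block, which becomes $U^k=\sum_{k'\le k}\mathrm{sm}(\Xi^{k'})E$.
- Layer $2k+1$ has logits $U^k(U^k)^\top$ and bias $Z^k$. It uses $v$ as its values and writes to the accumulator.
- Layer $L$ has $W_Q=0$. It writes the average of the accumulator to the output.

A remaining layer, if any, has $W_V=0$. Then
$$F=\frac1n\sum_{k=1}^m\sum_{i=1}^n g\big(U^k_{i,*}(U^k)^\top+Z^k_{i,*}\big).\tag{5}$$

Evaluate the derivative tensor at zero bias, and restrict its three slots to the following directions:

1. changes of the $\Xi^k$ supported on $I_3\times I_1$;
2. changes of the $\Xi^k$ supported on $I_2\times I_1$;
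3. changes $C^k$ of the $Z^k$ supported on $I_3\times I_2$.

Let $A^k$ and $B^k$ be the derivatives of $U^k$ in the first and second directions. By (4) and the rank of $E$, the tuple $(A^k)_k$ ranges over all tuples of matrices supported on the rows $I_3$. Likewise, $(B^k)_k$ ranges over all tuples supported on the rows $I_2$.

The third direction affects only the terms of (5) with $i\in I_3$. For such $i$, the row $U^k_{i,*}$ is zero at the base point and is unaffected by the second direction. So $U^k_{i,*}(U^k)^\top$ has derivative zero in the second direction, and mixed derivative $A^k_{i,*}(B^k)^\top$ in the first two. After deleting zero rows and columns, the restricted tensor is
$$\frac1n\sum_{k=1}^m\big\langle A^k(B^k)^\top,\ C^k\Sigma\big\rangle .$$
Since $\Sigma$ is invertible, this restricts to $m\odot\langle h,r,h\rangle$. Fact 2.3 gives border rank $\Omega(L\cdot\mathsf{MM}(n,d))$.

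*Part 2: $L=3$.* Use the same $X_1$ and the same last layer. Let layer 2 have $W_Q=0$, bias $Z$ and values $v$, and let it write to the accumulator. Then $F=\frac1n\sum_ig(Z_{i,*})$, so $\mathcal H$ has rank at least $nh$ at $Z=0$. Since $F$ is linear in $W_V^3$, the matrix $\mathcal H$ is itself a slice. Fact 2.2 gives $\Omega(n^2)$.

*Part 3: $L=1$.* Take $Q=0$ and $V_{*,1}=v$, so that $F=g(\xi)$. At $\xi=0$, the Hessian has rank at least $h$. It is a slice because $F$ is linear in $V$.

*Part 4: $L=2$.* Take $Q=0$ and $V=[\,0\mid e_1\mid S\,]$. The $d-2$ columns of $S$ lie in the $(n-2)$-dimensional space $\{y:y_1=0,\ \mathbf 1^\top y=0\}$. Write $p=\mathrm{sm}(\xi)$. Row $n$ of $X_1$ is $(0,p_1,pS)$, and every other row is $(0,1/n,0)$.

Let layer 2 take inner products of the last $d-2$ columns as logits, use column 2 as values, and write to column 1. Then
$$F=\tfrac1n+\big(p_1-\tfrac1n\big)\,\psi(\|pS\|_2^2),\qquad\psi(x)=\frac{e^x}{e^x+n-1}.$$
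At $\xi=e_1$ we have $pS=0$ and $p_1>1/n$. The derivative of $pS$ there in direction $a$ is $aS/(n-1+e)$. Hence $\mathcal H=\mathcal H_0+\beta SS^\top$, where $\mathcal H_0$ and $\beta>0$ do not depend on $S$.

Choose $S$ of full column rank. The kernel of $\dot S\mapsto\dot SS^\top+S\dot S^\top$ consists of the products of $S$ with skew-symmetric matrices. The slices therefore span a space of dimension at least
$$(n-2)(d-2)-\binom{d-2}2=\Omega(nd).\qquad∎$$

*Proof of Theorem 5.1.* The network is independent for every $L$. Apply Theorem 5.7 with the border rank given by Lemma 5.9. ∎

### 5.6 The Training Loss of One Layer

**Theorem 5.10 (Formal version of Theorem 1.5).** Let $8\le d\le n$. An instance consists of $X,Y\in\mathbb R^{n\times d}$ and $W_Q,W_K,W_V\in\mathbb R^{d\times d}$. A round updates $(W_K)_{1,1}$ and asks for
$$\|\mathsf{Att}(XW_Q,XW_K,XW_V)-Y\|_F^2 .$$
On almost every instance, rounds are $\Omega(\mathsf{MM}(n,d))$-hard.

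*Proof.* Mark all logits. The $t$-derivative of logit $(i,j)$ is $(XW_Q)_{i,1}X_{j,1}$. For a suitable $W_Q$, these are the distinct monomials $X_{i,2}X_{j,1}$. So the network is independent.

For the rank, take $W_Q=0$, $W_V=\mathrm{Id}$ and $Y=0$. If $X$ has zero column sums, then, as in (4), the Hessian at zero bias is
$$(A,B)\mapsto\tfrac2{n^2}\langle AX,BX\rangle .$$
Differentiate at $X=[E\mid0]$ in a direction $[C\mid0]$. Here $C\in\mathbb R^{n\times r}$ is arbitrary on the rows $I_2$, row 1 makes its column sums zero, and its other rows vanish.

Restrict $A$ to have support in $I_3\times I_2$, so that $AE=0$. The resulting tensor is $\frac2{n^2}\langle AC,BE\rangle$. Since $BE$ is an arbitrary $n\times r$ matrix, this restricts to $\langle h,h,r\rangle$. Apply Fact 2.3 and Theorem 5.7. ∎

### 5.7 Multi-head and Causal Transformers

Consider a transformer with input $X_0\in\mathbb R^{n\times d}$ and $H$ heads of dimension $d'=d/H$. Each of its $L$ layers has its own weights and applies
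$$X\gets X+\sum_{\eta=1}^H\mathsf{Att}(XW_Q^\eta,XW_K^\eta,XW_V^\eta)\,W_O^\eta,\qquad X\gets X+\sigma(XW_1)W_2 .$$
The activation $\sigma$ is ReLU or $x/(1+e^{-x})$, and the hidden width is $O(d)$. There are no normalization layers. Attention is either unmasked throughout or causal throughout, in which case token $i$ attends to tokens $j\le i$.

**Theorem 5.11.** Let $L\ge4$, $d'\ge8$ and $d\le n$. Let a round update $(X_0)_{1,1}$ and query $(X_L)_{n,1}$. For almost every input and choice of weights, rounds are $\Omega(LH\cdot\mathsf{MM}(n,d'))$-hard.

A forward pass matches this bound up to $n^{o(1)}$, since a product with inner dimension $d$ splits into $H$ products with inner dimension $d'$.

*Proof.* First take the smooth activation. Mark the logits $(i,j)$ with $j\ge2$ in all heads of layers $2,\dots,L$. In both checks below, set $W_1=W_2=0$. This removes the feed-forward blocks and makes their exponents zero.

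*Independence.* The proof of Lemma 5.8 uses two columns of each of $K$, $Q$ and $V$. Place these in columns 1–6 of $X_0$, in that order, and make the other columns zero. Let one first-layer head write their attention output to columns 7 and 8. Any chosen later head can read those columns, and we obtain (3) for its coefficients.

Under the causal mask, the terms with $j=1$ vanish, only $j\le i$ occurs, and $n-2$ becomes $i-2$ in row $i\ge2$. The same pole computations give $c^u_{ij}\alpha_{iu}(\alpha_{ju}+j-2)=0$ for $i\ge j\ge2$. So all marked coefficients vanish.

*Rank.* Set $W_O=0$ in the first layer, so that $X_1=X_0$. Use Part 1 of Lemma 5.9 with $r=\lfloor d'/8\rfloor$, and give each head its own work block. The columns fit because $3+(H+1)r\le d$. The last layer uses one head. The output is a sum of $H$ copies of (5) in disjoint variables, so the tensor restricts to $mH\odot\langle h,r,h\rangle$.

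Under the causal mask, tokens in $I_2$ still see $I_1$, tokens in $I_3$ see $I_1\cup I_2$, and token $n$ sees every token. The rows of $U^k$ in $I_2\cup I_3$ are still zero at the base point. For these rows, (4) holds with $n$ replaced by $i$, and $i>2h$ for $i\in I_3$. The computation is unchanged, apart from nonzero row scalings and an invertible $\Sigma$ that depends on the row. Theorem 5.7 now applies.

*ReLU.* Fixing an activation pattern replaces each ReLU by the identity or by zero. The argument above applies to each of the finitely many resulting networks. If uncountably many $\delta$ were answered quickly, then uncountably many would share a pattern, contradicting the bound for that network. ∎

### 5.8 Updates with Few Bits

With unlimited preprocessing, the answers for any finite set of updates can be tabulated. The next theorem shows that the number of rational updates that can be made fast is at most the work already done.

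**Theorem 5.12.** Let $L\ge3$, and take the rounds and the constant $c$ of Theorem 5.1. Fix a program whose initial memory holds the instance and otherwise only values independent of it. For almost every instance, the following holds for every $S$.

Suppose Init and all earlier rounds took at most $S$ steps in total, and the earlier updates were rational. Then at most $S$ rational values of $\delta$ admit a correct next round with fewer than $cT_L$ steps.

In particular, a uniformly random $\delta\in\{k/(100S):1\le k\le100S\}$ makes the round slow or wrong with probability at least $0.99$. Such a $\delta$ has $O(\log n)$ bits when $S=n^{O(1)}$.

*Proof.* Let $R$ be the border rank from Lemma 5.9, so that $cT_L\le R/24$. Suppose the statement fails on a non-null set of instances. There are countably many choices of $S$, of the rational updates and of the transcripts, so we may fix all of them.

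The history is then a circuit $\Gamma$ in $w$ with at most $S$ gates. It has $S+1$ continuations $\Gamma_0,\dots,\Gamma_S$, each with fewer than $R/8$ gates. On a non-null set, $\Gamma_j$ computes $F(u_j,w,0)$, where $u_0,\dots,u_S$ are distinct. By analyticity, these identities hold on a common connected open set.

On that set, work modulo the $\mathbb Q$-span of the constants and of the first-layer logits at $u_0,\dots,u_S$. By Lemma 5.8, the marked logits at all the $u_j$ are jointly independent. Let $\mathcal V_j$ be the span of those at $u_j$. The sum of the $S+1$ spaces $\mathcal V_j$ is direct. The exponents of $\Gamma$ span a space of dimension at most $S$, so this space meets some $\mathcal V_j$ only in zero.

We can therefore choose $\lambda$ to vanish on the constants, the first-layer logits and the exponents of $\Gamma$, and to send the $k$-th marked logit at $u_j$ to $e_k$. Twisting leaves $\Gamma$ unchanged. By Lemma 5.4, the twisted continuation $\Gamma_j^\lambda$ computes $F(u_j,w,\xi)$ on an open set.

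Fewer than $R/8$ gates depend on $\xi$. By Lemma 5.5, $\mathcal H(u_j,w,\xi)$ lies in the image of one $\Phi\in\mathcal F_s$, with $s<R/8$, on an open set of $(w,\xi)$. Since $F$ depends on $t$ and $K_{1,1}$ only through their sum, the same holds on an open set of $(t,w,\xi)$. This contradicts Lemma 5.6. ∎
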